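\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\mass}[1]{\langle #1\rangle}

\begin{document}

\title{The Budget Threshold in Alpern's Caching Game\\ with Many Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Alpern's Caching Game $d$ treasures are buried in $n$ holes of total depth at most $1$, and a searcher who can dig a total depth of $k$ has to find all of them.
Her chance of winning is at most $k^d/\binom{n+d-1}d$, and this is known to be exact for integer $k$ and large $n$.
We prove that the bound is asymptotically sharp as $n\to\infty$ for every $d\ge2$ and every real $k\ge 1+C\frac{\log d}d$, where $C$ is an absolute constant.
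We also show that it is not sharp, even asymptotically, if $1<k<(d+1)^{1/d}$.
Thus the budget above which the bound is always asymptotically sharp is $1+\Theta(\frac{\log d}d)$, and not $1+\frac2{d-1}$, as a conjecture of Cs\'oka suggested.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alpern's Caching Game is played by two players, {\em hider} (he) and {\em searcher} (she).
Hider buries $d$ treasures in $n$ holes, possibly several in the same hole.
For each hole he pays the depth of its deepest treasure, and he can pay at most $1$ in total.
Then searcher starts to dig.
She may work on several holes at once, and may change her plan whenever a treasure turns up.
She wins if she uncovers all $d$ treasures by digging a total depth of at most $k$, where $k\ge1$ is a real number.
Her chance of winning under optimal play is denoted by $v_A(n,d,k)$.

Cs\'oka \cite{Csoka} showed that hiding uniformly at random gives
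\begin{equation}\label{eq:upper}
v_A(n,d,k)\le \frac{k^d}{\binom{n+d-1}d},
\end{equation}
and P\'alv\"olgyi \cite{P} proved equality if $k$ is an integer and $n$ is large enough.
In that proof searcher always digs $k$ holes side by side, so the fractional part of $k$ is of no use to her.
For $k=1.01$, say, this leaves a factor of $1.01^d$ between the two bounds.
Our main result is that with many holes she can make full use of her budget, even if it is barely larger than that of hider.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that for every $d\ge2$ and every real $k\ge1+C\frac{\log d}d$,
\[
\lim_{n\to\infty}\binom{n+d-1}d v_A(n,d,k)=k^d.
\]
\end{thm}

In particular, the conclusion holds for every fixed real $k>1$ once $d$ is large enough.
The next theorem shows that the logarithm is needed.

\begin{thm}\label{thm:hider}
If $k^d<\binom{d+\lceil k\rceil-1}d$, then there is an $\eta=\eta(d,k)>0$ such that $v_A(n,d,k)\le(1-\eta)k^d/\binom{n+d-1}d$ for every $n$.
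\end{thm}

For $1<k\le 2$ the condition reads $k^d<d+1$.
As $1+\frac{\log d}d\le(d+1)^{1/d}\le2$, we get the following.

\begin{cor}\label{cor}
For $d\ge 2$, let $k^*(d)$ be the infimum of those $k_0\ge1$ for which \eqref{eq:upper} is asymptotically sharp as $n\to\infty$ for every real $k\ge k_0$.
Then
\[
1+\frac{\log d}d\le k^*(d)\le1+C\frac{\log d}d.
\]
\end{cor}

\begin{remark}
Theorem \ref{thm:main} is about the limit with $d$ and $k$ fixed, which is the setting of Cs\'oka's {\em discrete limit game}.
We do not prove equality in \eqref{eq:upper} for finite $n$, and we give no rate of convergence.
\end{remark}

The proof of Theorem \ref{thm:main} has two main ingredients.
The first is an explicit strategy, available for every real $k>1$, whose chance of success is asymptotically a quadratic polynomial of the depth that hider leaves unused.
The second is that searcher does not care in which order she finds the treasures.
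She can arrange to find the deeper ones a bit earlier, as in size-biased sampling, and then the ratio of her remaining budget to that of hider tends to grow.
When the ratio is large, one more step of this kind turns the quadratic polynomial into a constant.

Section \ref{sec:hider} starts with an example and proves Theorem \ref{thm:hider}.
Section \ref{sec:plans} sets up the game with unlimited holes, Section \ref{sec:quad} gives the explicit strategy, and Section \ref{sec:main} proves Theorem \ref{thm:main}.
Some questions are collected in Section \ref{sec:remarks}.
First we recall what was known.

\subsection{History of Alpern's Caching Game}

The game was introduced by Alpern, Fokkink, Lidbetter and Clayton \cite{AFLC}.
Cs\'oka and Lidbetter \cite{CsL} completed its solution for $d=2$ and $n=4$, and showed that the value is $1/\binom{n+d-1}d$ if $k<1+\frac1d$.
Cs\'oka \cite{Csoka} solved limit versions in which both $n$ and $k$ tend to infinity.
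He also observed that for small $k$ hider can improve on \eqref{eq:upper} by choosing the depths from a lattice.
This led to the following conjecture, which we quote in the form recorded in \cite{P}.

\begin{conj}[Cs\'oka]\label{conj}
Equality holds in \eqref{eq:upper} if $k\ge1+\frac2{d-1}$ and $n\ge dk$.
\end{conj}

P\'alv\"olgyi's result for integer $k$ came from a discrete variant, the Multiple Caching Game.
J\'anosik, Mikl\'os, Simon and Z\'olomy \cite{JMSZ} showed that for integer $k$ and $d\le3$ it is enough to have $n\ge d(k-1)+1$.
They also solved, for large $n$, a version of the discrete game where a real $k$ bounds the {\em expected} size of the queries.
This does not carry over to Alpern's game, in which the budget has to be kept on every run.

Theorem \ref{thm:hider} disproves Conjecture \ref{conj}, no matter how large $n$ is, for $d=2$ and $3<k<\sqrt{10}$, for $d=3$ and $2<k<\sqrt[3]{10}$, and for $d\ge7$ and $1+\frac2{d-1}\le k<(d+1)^{1/d}$.
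Theorem \ref{thm:main} proves its limit version with a corrected bound on $k$.

\section{Warm-up and a better hiding strategy}\label{sec:hider}

Let $d=2$, let $k$ be slightly more than $3$, and let $n$ be large.
To match \eqref{eq:upper}, searcher has to cover each legal pair of depths in about $k^2$ ways, and she cannot afford to cover anything more often.
Now consider two treasures lying just below the surface.
It is useless to dig deeper than $1$, so to spend her budget she needs four empty holes.
If the first treasure lies in the $i$-th hole that she opens, she is still going to open $5-i$ more.
So she covers these depths in $4+3+2+1=10$ ways, which is more than $k^2$.
Hider can profit from this by never using them.

\begin{proof}[Proof of Theorem \ref{thm:hider}]
We begin with Cs\'oka's proof of \eqref{eq:upper}.
The {\em gap} of a treasure is its distance from the next treasure above it in its hole, or from the surface if there is none.
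A placement is described by one of the $\binom{n+d-1}d$ allocations and by $d$ positive gaps, and it is legal if their sum is at most $1$.
We equip all placements, legal or not, with the Lebesgue measure of the gaps.
Fix a deterministic strategy of searcher.
We may suppose that she digs with total speed $1$ until time $k$ or until she wins.
In time $dt$ she uncovers length $dt$.
So by induction on $m$, if she has $m$ treasures to find and time $t$ left, the completions of the placement that she finds have measure $t^m/m!$.
In total she finds measure $k^d/d!$, while the legal placements have measure $\binom{n+d-1}d/d!$.

Put $K=\lceil k\rceil$, $M=\binom{d+K-1}d$ and $\gamma=\frac{k-K+1}{d+1}$, and let $\eps>0$ be small in terms of $d$ and $k$.
Call a placement {\em void} if all its gaps are at most $\eps$, or one of them exceeds $1$.
Hider chooses uniformly from the legal placements that are not void.
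We will show that searcher finds void placements of measure at least $M\eps^d$.
Then her chance of winning is at most
\[
\frac{k^d-M\,d!\,\eps^d}{(1-d!\,\eps^d)\binom{n+d-1}d},
\]
which proves the theorem, as $M>k^d$.

At any moment let $z_h$ be the length dug in hole $h$ below its lowest known treasure, or below the surface if there is none.
Digging in $h$ is {\em shallow} if $z_h<\eps$, {\em deep} if $z_h>1$, and {\em ordinary} otherwise.
The {\em deficit} of $h$ is $\max(\eps-z_h,0)$.
We add $d+K$ dummy deficits equal to $\eps$.
Let $\psi_m$ be the elementary symmetric polynomial $\mathsf e_m$ of the $m+K-1$ smallest deficits, with $\psi_0=1$.
Note that $\psi_m\le M\eps^m$, and initially $\psi_d=M\eps^d$.

A find in $h$ resets its deficit to $\eps$.
Let $\psi^h_{m-1}$ be the resulting value of $\psi_{m-1}$.
This is $\mathsf e_{m-1}(U)$, where $U$ consists of the $m+K-2$ smallest deficits other than that of $h$.
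Adding a dummy to $U$ shows that
\begin{equation}\label{eq:psi}
\psi_m\le \mathsf e_m(U)+\eps\,\mathsf e_{m-1}(U)\le K\eps\,\psi^h_{m-1}.
\end{equation}
It remains to prove the following, as its case $m=d$ is what we need.

\begin{claim}
Suppose that $m$ treasures remain, all others were found by shallow digging, and at most $(d-m)\gamma$ time was spent on shallow or deep digging.
Then searcher finds void completions of measure at least $\psi_m$.
\end{claim}

This is trivial if $m=0$ or $\psi_m=0$.
Otherwise follow what she does while she finds nothing, until either $\psi_m$ reaches $0$, or she has spent a further $\gamma$ on shallow or deep digging.
Up to this point fewer than $K$ holes have $z_h\ge\eps$, so her ordinary digging since the start of the game amounts to at most $K-1$.
Hence we stop by time $K-1+d\gamma=k-\gamma$.
Let $\psi'$ be the value of $\psi_m$ when we stop.
Per unit length, shallow digging in $h$ contributes void completions of measure at least $\psi^h_{m-1}$ by induction, and deep digging contributes at least $\gamma^{m-1}/(m-1)!$.

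Call shallow digging {\em leading} if it is done in one of the $m+K-1$ holes of smallest deficit, with ties broken by a fixed order.
Both $\psi_m$ and the sum of these deficits are minima of finitely many Lipschitz functions of time.
So almost everywhere their derivatives can be computed from the currently selected holes.
It follows that leading digging takes at most $(d+K)\eps\le\gamma/2$ time, and that it contributes at least the decrease of $\psi_m$, since the partial derivative belonging to $h$ is $\psi^h_{m-1}$.
If $\psi'=0$, we are done.
If not, there is at least $\gamma/2$ of other shallow or deep digging.
By \eqref{eq:psi} it contributes at least
\[
\frac\gamma2\min\Big(\frac{\psi'}{K\eps},\frac{\gamma^{m-1}}{(m-1)!}\Big),
\]
and this is at least $\psi'$ if $\eps$ is small enough.
\end{proof}

\section{Plans and profiles}\label{sec:plans}

From now on searcher has as many holes as she likes, and she expects the treasures to be in different holes.
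A {\em plan} for $m$ treasures and time $T$ is a randomized strategy on some finite set of holes that digs at most $T$ and never digs below a treasure.
Its {\em score} $W(y)$ at $y\in(0,\infty)^m$ is $\frac1{m!}$ times the expected number of ways to put treasures of depths $y_1,\dots,y_m$ into different holes so that all of them are found.
As in Section \ref{sec:hider}, we have $\int W\le T^m/m!$.

A function is {\em attainable} in time $T$ if it is an $L^1$ limit of such scores.
These functions form a closed convex set.
By truncation, it contains the scores of strategies with countably many holes.
When we let searcher continue according to an attainable function, we mean that she uses a plan whose score is close to it.
As $L^1$ is separable, these plans can be taken from a countable list, so measurability causes no problem.

In the {\em state} $(m,r,\delta)$ she has to find $m$ treasures of total depth at most $r$, in time $r+\delta>0$.
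We will only need scores that depend on the {\em slack} $\sigma=r-\sum y_i$ and vanish for $\sigma<0$.
A {\em profile} is a nonnegative function $R(\sigma)$ on $[0,r]$ with finite {\em mass}
\[
\mass R_{m,r}=m\int_0^rR(\sigma)(r-\sigma)^{m-1}d\sigma.
\]
For example, $\mass{\sigma^j}_{m,r}=r^{m+j}/\binom{m+j}j$.
To {\em normalize} a profile is to multiply it by a constant so that its mass becomes $(r+\delta)^m$, the largest mass that a score can have.
A profile is {\em feasible} if it is zero or its normalization is attainable in time $r+\delta$.
The feasible profiles form a closed convex cone $\F_m(r,\delta)$.
Changing the unit of length shows that
\begin{equation}\label{eq:scale}
R(\sigma)\in\F_m(1,\delta/r)\iff R(\sigma/r)\in\F_m(r,\delta).
\end{equation}
Our goal is to show that the constant profile is feasible.

\begin{lem}\label{lem:transfer}
If $1\in\F_d(1,\delta)$ and $k>1+\delta>1$, then
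\[
\liminf_{n\to\infty}\binom{n+d-1}dv_A(n,d,k)\ge(1+\delta)^d.
\]
\end{lem}
\begin{proof}
Write $k=(1+\delta)(1+d\eta)$.
By scaling, the function that equals $(1+\delta)^d$ if $\sum y_i\le1+d\eta$, and $0$ otherwise, is attainable in time $k$.
Take a plan whose score $W$ is within $\eps\eta^d$ of it in $L^1$.
Searcher maps the holes of the plan to the $n$ real holes by a random injection.
For each hole she draws an independent uniform number from $[0,\eta]$, and she pretends that a treasure in this hole lies that much deeper than it does.
Against any legal placement in different holes, with depths $y$, she wins with probability at least
\[
\frac{\mathbb E\,W(y+\xi)}{\binom nd}\ge\frac{(1+\delta)^d-\eps}{\binom nd},
\]
where $\xi$ is uniform on $[0,\eta]^d$.

With probability $n^{-1/2}$ she does something else.
She guesses one of the $O_d(n^{d-1})$ allocations with a repeated hole, and digs each hole until the guessed number of treasures appears.
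A correct guess wins in time at most $1$.
So against these placements her chance is $\Omega_d(n^{1/2-d})$, which is more than enough.
\end{proof}

The next lemma builds feasible profiles from others.
It uses that the average of an affine function of $y_i$ over the treasures depends only on the slack.

\begin{lem}\label{lem:first}
Let $m\ge2$ and $\kappa=1+\delta$, and let $J<\kappa$ be a positive integer.
Let $S_y(\sigma)$ be a polynomial in $y$ and $\sigma$ that is affine in $y$, and such that $S_y\in\F_{m-1}(1-y,\delta-(J-1)y)$ for $0\le y<1$.
Suppose that
\[
G(y)=\frac{\mass{S_y}_{m-1,1-y}}{(\kappa-Jy)^{m-1}}
\]
is nonincreasing on $[0,1]$ and $G(0)>0$.
Let $R_x\in\F_m(1,\delta-Jx)$, $0<x<1$, be a measurable family of nonzero profiles.
Then $\F_m(1,\delta)$ contains
\begin{equation}\label{eq:output}
J\,S_{(1-\sigma)/m}(\sigma)+\int_0^1|G'(x)|\,(\kappa-Jx)^m\frac{R_x(\sigma)}{\mass{R_x}_{m,1}}\,dx.
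\end{equation}
\end{lem}
\begin{proof}
We may suppose that $G(0)=1$, and we have $G(1)=0$.
Searcher picks a random depth $x$ with $\mathbb P(x>y)=G(y)$, and digs $J$ holes with equal speed towards this depth.
If she finds a treasure at depth $y$, she continues in new holes according to $S_y/G(y)$, which is the normalization of $S_y$.
If she finds nothing, she continues in new holes according to the normalization of $R_x$.
The first case contributes $\frac Jm\sum_iS_{y_i}(\sigma)$ to the score, which is the first term of \eqref{eq:output}.
The second case gives the integral.
Integrating by parts, the total mass is
\[
m\int_0^1JG(y)(\kappa-Jy)^{m-1}dy-\int_0^1G'(x)(\kappa-Jx)^mdx=\kappa^m.\qedhere
\]
\end{proof}

When she finds nothing, $m$ does not decrease, so we also need the following form of recursion.

\begin{lem}\label{lem:rec}
Let $R^\delta$, $\delta\in I$, be a measurable family of nonzero profiles on $[0,1]$, and let $\eta>0$.
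Suppose that for each $\delta\in I$ a positive multiple of $R^\delta$ is the sum of an element of $\F_m(1,\delta)$ and an expression \eqref{eq:output} with $J=1$, whose first term carries at least an $\eta$ fraction of its mass.
Suppose that this expression satisfies the conditions of Lemma \ref{lem:first}, except that $R_x$ may also be $R^{\delta-x}$ with $\delta-x\in I$.
Then $R^\delta\in\F_m(1,\delta)$ for all $\delta\in I$.
\end{lem}
\begin{proof}
Divide the $L^1$ distance of the normalized $R^\delta$ from the functions attainable in time $1+\delta$ by $(1+\delta)^m/m!$.
Let $\rho\le1$ be the supremum of this relative error over $I$.
Run the plan from the previous proof with nearly best approximations of the $R_x$.
Only the integral in \eqref{eq:output} is affected, so $\rho\le(1-\eta)\rho$, and $\rho=0$.
\end{proof}

\section{Quadratic profiles}\label{sec:quad}

\begin{lem}\label{lem:quad}
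For all $m\ge1$ and $r,\delta>0$, the cone $\F_m(r,\delta)$ contains
\[
\sigma^2,\qquad(m+1)\delta\sigma+\tbinom{m+2}2\sigma^2,\qquad\delta^2+2(m+1)\delta\sigma+\tbinom{m+2}2\sigma^2.
\]
\end{lem}
\begin{proof}
By \eqref{eq:scale} we may take $r=1$.
Put $\kappa=1+\delta$, and for $0\le u<1$ write $\sigma=1-u$, $X=\kappa-u$ and $D=-\partial/\partial u$.
Fix $a\in\{m,m+1,m+2\}$, and for $0\le i\le m$ define
\[
g(u)=\sigma^aX^{2-a},\qquad F_i(u,w)=\sum_{j=0}^i\binom ij\frac{w^j}{j!}D^jg(u),\qquad f_i=\frac{\partial F_i}{\partial w}.
\]
All these functions are set to $0$ for $u\ge1$.

First we show that $g$, $Dg$, $f_i$ and $Df_i$ are nonnegative for $u<1$, $0\le w\le X$ and $i\ge 1$.
Both $g$ and
\[
Dg=a\delta\sigma^{a-1}X^{1-a}+2\sigma^aX^{1-a}
\]
are positive combinations of terms $\sigma^\alpha X^{-\beta}$ with integers $\alpha\ge\max(\beta,0)$.
By Taylor's formula $f_i(u,w)=i\,[z^i]\,(w+z)^{i-1}g(u-z)$, and $Df_i$ is obtained from $Dg$ in the same way.
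The coefficient of $z^i$ is a residue, and the substitution $z=X\zeta/(1-\zeta)$ gives
\[
[z^i]\frac{(w+z)^{i-1}(\sigma+z)^\alpha}{(X+z)^\beta}
=X^{-i-\beta}\,[\zeta^i]\frac{(w+(X-w)\zeta)^{i-1}(\sigma+\delta\zeta)^\alpha}{(1-\zeta)^{\alpha-\beta}}\ge0.
\]

Searcher digs one hole at a time and never returns to a hole.
Suppose that she is looking for the $i$-th treasure, the depths of the earlier ones add up to $u$, and she has {\em wasted} time $w$ on holes where she found nothing.
She opens a new hole and gives it up at a random depth.
This depth exceeds $y$ with probability $f_i(u+y,w)/f_i(u,w)$ if $w>0$, and with probability $g(u+y)/g(u)$ if $w=0$.
These ratios are only used while her time lasts, that is, for $u+y+w\le\kappa$, and there they are nonnegative and nonincreasing in $y$.
(If the denominator vanishes, she stops.)

Let $\nu_i^u$ be the measure on $[0,X]$ with distribution function $F_i(u,\cdot)/g(0)$.
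We claim that for $y_1+\dots+y_i=u<1$, the expected number of ways to find the first $i$ treasures at these depths, in this order and with waste in $dw$, is $\nu_i^u(dw)$.
This is clear for $i=0$, where $u=0$.

For the induction step, fix the first $i-1$ depths, with sum $u$.
Let $\Pi$ be the substochastic kernel on $[0,X]$ that takes the waste at the opening of an empty hole to the waste at the opening of the next one.
The holes opened in search of the $i$-th treasure are counted by $\sum_{l\ge0}\nu^u_{i-1}\Pi^l$.
By the definition of the strategy, for $w\le X$,
\begin{align*}
g(0)\,(\nu_i^u\Pi)([0,w])&=F_i(u,w)-g(u+w)-\int_0^wf_i(u+w-v,v)\,dv\\
&=F_i(u,w)-F_{i-1}(u,w).
\end{align*}
To see the second equality, note that $f_i=DF_{i-1}+f_{i-1}$ by Pascal's rule.
So the integrand is the derivative of $F_{i-1}(u+w-v,v)$ in $v$, and $F_{i-1}$ is continuous across $u=1$ because $i-1<a$.

Thus $\nu_i^u=\nu_{i-1}^u+\nu_i^u\Pi$.
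Consequently $\nu_i^u-\sum_l\nu^u_{i-1}\Pi^l$ is a finite nonnegative $\Pi$-invariant measure.
It must be zero, as $\Pi$ strictly increases the waste.
So the opened holes are counted by $\nu_i^u$.
Those that reach depth $y$ are then counted by $\nu_i^{u+y}$, which proves the claim.

Taking $i=m$, the score is $F_m(u,X)/g(0)$.
By the Leibniz rule,
\[
F_m(u,X)=\frac1{m!}D^m(X^mg)=\frac1{m!}\,\frac{d^m}{d\sigma^m}\Big(\sigma^a(\sigma+\delta)^{m+2-a}\Big).
\]
For $a=m+2$, $m+1$ and $m$ these are multiples of the three profiles.
By Taylor's formula with integral remainder the mass of the right side is $\kappa^mg(0)$, so the score is normalized.
\end{proof}

We now collect some consequences, which will serve to handle error terms.
Applying the lemma in the state $(m,r-s,\delta+s)$, and passing to the limit if $\delta+s=0$, gives
\begin{equation}\label{eq:shift}
(\sigma-s)_+^2\in\F_m(r,\delta)\quad\text{for }s\ge\max(0,-\delta).
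\end{equation}
Let $\T$ be the cone of functions $\tau$ on $[0,1]$ with $\tau(0)=\tau'(0)=0$ for which $\tau''$ is nonnegative and nondecreasing.
These are mixtures of the functions in \eqref{eq:shift}, so they are feasible whenever $r\le1$ and $\delta>0$.

Fix an integer $N\ge10$, and consider only $m\le N$ and $r\le1$.
All constants implied by $O(\cdot)$ are absolute from here on.
Put
\[
Q(\sigma)=\sigma+N^2\sigma^2+N^2\sigma^3.
\]
Write $R\preceq R'$ if $R'-R$ is the sum of a nonnegative multiple of $\sigma+\frac12N^2\sigma^2$ and an element of $\T$.
Clearly $0\preceq Q$, and $r^3Q(\sigma/r)\preceq Q(\sigma)$ because $1-r\ge\frac12(1-r^2)$.
Comparing coefficients with Lemma \ref{lem:quad} gives the following for $j\in\{0,1\}$.
\begin{itemize}
\item[(a)] If $\delta\ge4/N$, $R\in\F_m(r,\delta)$ and $R\preceq R'$, then $R'\in\F_m(r,\delta)$.
\item[(b)] If $\delta\ge4/N$, then $\sigma^j+N^{2-j}Q\in\F_m(r,\delta)$.
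\item[(c)] For any $\eps>0$ we have $\sigma^j+\eps Q\in\F_m(r,\delta)$ if $\delta$ is large enough in terms of $N$ and $\eps$.
\end{itemize}
Indeed, the ratios $\frac{m+2}{2\delta}$, $\frac{2(m+1)}\delta$ and $\binom{m+2}2\delta^{-2}$ are at most $N^2/2$, $N^2$ and $N^4/2$ for $\delta\ge 4/N$, and they tend to $0$ as $\delta\to\infty$.

Let $\|Z\|=|Z(0)|+|Z'(0)|+|Z''(0)|+\|Z'''\|_\infty$.
If $Z(0)=Z'(0)=0$, then $Z\preceq\|Z\|\,Q$.

By \eqref{eq:shift}, in Lemma \ref{lem:first} we can always use the {\em default} profile $R_x=(\sigma-s)_+^2$ with $s=(Jx-\delta)_+$.
Suppose that we do so for all $x>x_0$, where $0<Jx_0\le\delta$, and that $\kappa-J\ge1/N$ and $|G'|\le N^{O(1)}G(0)$.
Then the contribution $Z$ of these $x$ to \eqref{eq:output} satisfies
\begin{equation}\label{eq:default}
Z(0)=Z'(0)=0,\qquad\|Z\|\le N^{O(1)}G(0)(\kappa-Jx_0)^m.
\end{equation}
To see this, note that the part with $Jx\le\delta$ is a multiple of $\sigma^2$, with coefficient at most $\binom{m+2}2G(0)(\kappa-Jx_0)^m$.
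For $Jx>\delta$ the normalized default profile is $\binom{m+2}2(\sigma-s)_+^2/(\kappa-Jx)^2$.
So the remaining part has second derivative $0$ at $0$, and its third derivative is at most $(m+1)(m+2)N^2\max|G'|$.

\section{The constant profile}\label{sec:main}

Call $\Delta$ {\em good for $m$} if both $1$ and $\sigma$ belong to $\F_m(1,\delta)$ for all $\delta\ge\Delta$.
We want to show that some $\Delta=O(\frac{\log d}d)$ is good for $d$.
The first step is that a polynomially small multiple of $Q$ can be removed from a feasible profile.

\begin{lem}\label{lem:round}
There is an absolute constant $B\ge4$ with the following property.
Let $2\le m\le N$ and $\delta_0\ge4/N$.
Suppose that $\sigma^j+N^{-B}Q$ belongs to $\F_m(1,\delta')$ and to $\F_{m-1}(r,\delta')$ for $j\in\{0,1\}$, all $\delta'\ge\delta_0$ and all $0<r\le1$.
If $(1+\delta)^m\ge N^B(1+\delta_0)^m$, then $1,\sigma\in\F_m(1,\delta)$.
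\end{lem}
\begin{proof}
The implied constants in this proof do not depend on $B$.
Put $\kappa=1+\delta$, $J=\lceil\frac\kappa{2m}\rceil$ and $c=1-J/\kappa$.
We have $\delta-\delta_0\ge\kappa(1-2^{-1/m})\ge\frac\kappa{2m}\ge J-1$.
Also $\kappa/J\le2m$, and $c\ge1/N$, since either $J=1$ or $J\le\kappa/2$.

For each $j\in\{0,1,2\}$ we apply Lemma \ref{lem:first} with
\[
S_y=(1+cy)\sigma^j+2N^{-B}Q.
\]
This is feasible by (a) and the assumption, or by Lemma \ref{lem:quad} if $j=2$.
Let $h(y)=(\frac{1-y}{1-Jy/\kappa})^{m-1}$.
Then $G$ is a positive combination of $(1+cy)(1-y)^jh(y)$ and of $(1-y)^lh(y)$ for $l=1,2,3$.
As $-h'/h\ge c$ and $|h'|\le mN$, the function $G$ is nonincreasing and $|G'|\le N^{O(1)}G(0)$.
Moreover, $G(0)\kappa^m=\kappa\mass{S_0}_{m-1,1}\le2\kappa$.

Take $R_x=\sigma^j+N^{-B}Q$ if $Jx\le\delta-\delta_0$, and the default profile otherwise.
Dividing \eqref{eq:output} by $J$ and using \eqref{eq:default}, we obtain a profile
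\[
Y_j=a_j\sigma^j-\frac cm\sigma^{j+1}+Z_j\in\F_m(1,\delta),
\]
where $1\le a_j\le N^{O(1)}$, $Z_j(0)=0$ and $\|Z_j\|\le N^{O(1)-B}$.

Let $i\in\{0,1\}$.
We choose $\lambda_i,\dots,\lambda_2$ so that $\tau=\sigma^i-\sum_{j=i}^2\lambda_jY_j$ satisfies $\tau(0)=\tau'(0)=\tau''(0)=0$.
(For $i=1$ the first equation is automatic.)
Without the $Z_j$ this is a triangular system with bounded inverse.
Its solution is $\lambda_i=1/a_i$ and $\lambda_{j+1}=c\lambda_j/(ma_{j+1})$.
These numbers lie between $N^{-O(1)}$ and $1$, and they give $\tau=\lambda_2\frac cm\sigma^3$.
Putting back the $Z_j$ changes the $\lambda_j$ and $\tau'''$ by at most $N^{O(1)-B}$.
So if $B$ is large enough, the $\lambda_j$ stay positive and $\tau\in\T$.
Hence $\sigma^i$ is a sum of feasible profiles.
\end{proof}

Together with (c), this shows that for every $m\ge2$ some $\Delta$ is good.
To follow how $\Delta$ changes with $m$, we use an error term that decays rapidly as $\delta$ grows past $\Delta$.
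Given $N$ and a real parameter $q\ge3$, let $H(m,\Delta)$ be the statement that
\begin{equation}\label{eq:H}
\sigma^j+N^{2-j}(\Delta/\delta)^q\,Q\in\F_m(1,\delta)\qquad(j=0,1)
\end{equation}
for all $\delta\ge4/N$.
By (a) and (b), \eqref{eq:H} is automatic for $4/N\le\delta\le\Delta$.
In particular, $H(m,\Delta)$ holds if $\Delta$ is good for $m$.
By \eqref{eq:scale} and $r^3Q(\sigma/r)\preceq Q$, the statement $H(m,\Delta)$ also gives
\begin{equation}\label{eq:Hr}
\sigma^j+N^{2-j}(\Delta/\delta)^q\,r^{q-3}Q\in\F_m(r,\delta)\qquad(0<r\le1,\ \delta\ge4/N).
\end{equation}
The next lemma is the main step of the proof.

\begin{lem}\label{lem:step}
There are absolute constants $C_0$ and $C_1$ with the following property.
Let $m\le N$ and $C_0\log N\le q\le m\min(1,\Delta)/C_0$, and put $E_m=\frac1{qm}+\frac q{m^2}$.
If $H(m-1,\Delta)$ holds, then $3\Delta$ is good for $m$, and $H(m,\Delta')$ holds for
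\[
\Delta'=\Delta\exp\Big(C_1E_m-\frac1{m(1+6\Delta)}\Big).
\]
\end{lem}
\begin{proof}
We choose $C_1$ large, and then $C_0$ large in terms of $C_1$ and $B$.
The implied constants in this proof do not depend on $C_0$ or $C_1$.
For $0<L\le\infty$ let
\[
\Lambda_L=\Delta\exp\Big(C_1E_m-\frac1{m(1+2L)}\Big)\in[0.9\Delta,\,1.1\Delta].
\]
We will prove the following.
\begin{equation}\label{eq:star}
\text{For $4/N\le\delta\le L$, \eqref{eq:H} holds with $\Lambda_L$ in place of $\Delta$.}
\end{equation}

This implies the lemma.
Indeed, by the case $L=\infty$ and by \eqref{eq:Hr} for $m-1$, Lemma \ref{lem:round} applies with $\delta_0=2\Delta$, because $N^2\cdot0.55^q\le N^{-B}$.
Since $(\frac{1+3\Delta}{1+2\Delta})^m\ge e^q\ge N^B$, we get that $3\Delta$ is good for $m$.
This gives $H(m,\Delta')$ in the range $\delta\ge3\Delta$, and the case $L=3\Delta$ gives the rest.

We prove \eqref{eq:star} first for $j=1$ and then for $j=0$.
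Put $\eps(\delta)=N^{2-j}(\Lambda_L/\delta)^q$ and $R^\delta=\sigma^j+\eps(\delta)Q$.
We only need to deal with $\Lambda_L<\delta\le L$, and we will apply Lemma \ref{lem:rec} to each bounded initial segment of this range.
Fix such a $\delta$, and set
\[
\kappa=1+\delta,\quad p=\frac\delta\kappa,\quad c=(m-1)p,\quad b=\frac c{m+c},\quad s=q-3,
\]
\[
\theta=N^{2-j}(\Delta/\delta)^q(1-1/m)^s.
\]
Note that $c\ge C_0q/4$, $b\le\frac12$ and $mb=(1-b)c$.
As $1-\frac1{1+2\delta}=\frac{2p}{1+p}$ and $qE_m\ge\frac1m$, we have
\begin{equation}\label{eq:gain}
\log\frac{\eps(\delta)}\theta\ge\frac{2qp}{(1+p)m}+(C_1-3)\,qE_m.
\end{equation}
This is what we gain when the first hole contains a treasure.
We will show that it pays for the case when this hole is given up.

\medskip\noindent{\em The first hole.}
Define $P_1$ and $P_2$ by
\[
\mass{\sigma^j}_{m-1,1-y}=(1-y)^{m-1}P_1(y),\qquad\mass{\theta Q}_{m-1,1-y}=(1-y)^{m-1}P_2(y),
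\]
and let $P=P_1+P_2$ and $\omega=P_1/P$.
Here $P_1$ is a multiple of $(1-y)^j$, and $P_2$ is a positive combination of $(1-y)^l$ for $l=1,2,3$.
Therefore
\begin{equation}\label{eq:P}
0\le-\frac{P'}P\le\frac3{1-y},\qquad0\le\omega'\le\frac1{1-y}.
\end{equation}
Put $b_2=b-\omega(0)\frac s{m-1}$ and $b_1=b_2+\frac s{m-1}$, so that $0<b_2\le b_1<1$.
Let $\ell_i(y)=1+b_i(my-1)$.
The logarithm of $(1-y)^s\ell_1(y)/\ell_2(y)$ is concave on $[0,1)$, because $\ell_1'/\ell_1\ge\ell_2'/\ell_2\ge0$.
Its derivative vanishes at $y=1/m$.
Hence $(1-y)^s\ell_1(y)\le(1-1/m)^s\ell_2(y)$, and \eqref{eq:Hr} and (a) show that
\[
S_y=\ell_1(y)\sigma^j+\theta\ell_2(y)Q\in\F_{m-1}(1-y,\delta).
\]
We use this $S_y$ with $J=1$.
Then
\[
G(y)=\Big(\frac{1-y}{\kappa-y}\Big)^{m-1}P(y)\,\ell(y),\qquad\ell(y)=1+\beta(y)(my-1),
\]
where $\beta=b+(\omega-\omega(0))\frac s{m-1}$.
From \eqref{eq:P} and $0\le\omega\le1$ we get $0\le\beta'\le\frac q{m(1-y)}$ and $0\le\beta-b\le\frac{2qy}m$.
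Since $\ell=(1-b)(1+cy)+(\beta-b)(my-1)$, it follows that
\begin{equation}\label{eq:ell}
\begin{gathered}
1-b\le\ell\le(1-b)(1+cy)+2qy^2,\\
-\frac q{m(1-y)}\le\ell'-(1-b)c\le\frac{3qy}{1-y}.
\end{gathered}
\end{equation}
In particular $\ell'/\ell\le c+\frac{6qy}{1-y}\le\frac c{1-y}$.
The logarithmic derivative of the first factor of $G$ is $-\frac c{(1-y)(1-y/\kappa)}$, so $G$ is nonincreasing.
Also, $P(y)\ell(y)\ge(1-y)^3P(0)\ell(0)$.
So the first term of \eqref{eq:output} carries at least a $\frac m{(m+3)\kappa}$ fraction of the mass, as Lemma \ref{lem:rec} requires.

\medskip\noindent{\em The cost of giving up.}
Let $f(x)=|G'(x)|(1-x/\kappa)^m/G(0)$.
Differentiating $G$ and using \eqref{eq:P}, \eqref{eq:ell} and $(1-x)(1-x/\kappa)\ge1-2x$, we get
\begin{align}
f(x)&\le\frac{(1-x)^{m-2}}{1-b}\Big((c+3)\ell(x)-(1-x)(1-x/\kappa)\ell'(x)\Big)\notag\\
&\le(1-x)^{m-2}\Big((c+3)(1+cx+4qx^2)-c(1-2x)+1\Big)\notag\\
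&\le(1-x)^{m-2}\Big(c^2x+O\big((1+mx)^2\big)\Big).\label{eq:f}
\end{align}
The choice of $b$ was made so that the two terms equal to $c$ cancel here.

Put $a=q/\delta$, and note that $a\le q/p\le4m/C_0$.
For $x\le\delta/2$ Taylor's formula gives $(1-x/\delta)^{-q}-1\le ax+O(a^2x^2e^{2ax})$.
Using \eqref{eq:f} and $1-x\le e^{-x}$, we obtain
\begin{align*}
V&:=\int_0^{\min(1,\delta/2)}\Big(\frac{\eps(\delta-x)}{\eps(\delta)}-1\Big)f(x)\,dx\\
&\le\frac{2ac^2}{(m-2)^3}+O\Big(\frac a{m^2}+\frac{a^2c^2}{m^4}\Big).
\end{align*}
We have $\kappa a=q/p\le m$, $\kappa a^2\le q^2/p^2$ and $c\le mp$.
Therefore
\begin{equation}\label{eq:loss}
\kappa V\le\frac{2qp}m+O(qE_m).
\end{equation}

For $x\le\delta/2$ we take $R_x=R^{\delta-x}$.
As $\delta-x\ge4/N$, this is either known to be feasible or allowed by Lemma \ref{lem:rec}.
We have $G(0)\kappa^m=\kappa(1-b)P(0)$.
Since $\theta\le\eps(\delta)\le\eps(\delta-x)$, we also have $P(0)=\mass{\sigma^j+\theta Q}_{m-1,1}\le(1+\frac3m)\mass{R_x}_{m,1}$.
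So the coefficient $\alpha(x)$ of $R_x$ in \eqref{eq:output} satisfies
\begin{equation}\label{eq:alpha}
\alpha(x)\le\Big(1+\frac3m\Big)(1-b)\,\kappa f(x).
\end{equation}

For $x>\delta/2$ we take the default profile.
This happens only if $\delta<2$, and then $\kappa<3$ and $p\ge\delta/3$.
By \eqref{eq:f} we have $|G'|\le O(m^2/p^2)\,G(0)\le N^{O(1)}G(0)$, and $P(0)\le N^{O(1)}$ as $\theta\le N^2$.
So by \eqref{eq:default} the contribution $Z$ of these $x$ satisfies
\[
\|Z\|\le N^{O(1)}(1-p/2)^m\le N^{O(1)}e^{-m\delta/6}\le N^{O(1)}e^{-q}(\Lambda_L/\delta)^q\le\eps(\delta)/N,
\]
where we used $m\delta/12\ge q\delta/\Lambda_L\ge q$.
Thus $Z\preceq\eps(\delta)Q/N$.

\medskip\noindent{\em The balance.}
With these choices \eqref{eq:output} equals
\[
(1-b_1\sigma)\sigma^j+\theta(1-b_2\sigma)Q+\int_0^{\min(1,\delta/2)}\alpha(x)R^{\delta-x}\,dx+Z.
\]
Add to it $\theta b_2\sigma Q$, which is in $\T$, and $b_1(\sigma^{j+1}+\eps(\delta)Q/N)$.
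The latter is feasible by Lemma \ref{lem:quad} and (a) if $j=1$, and by the case already proved if $j=0$.
By \eqref{eq:alpha}, the sum is $\preceq(1+\int\alpha)R^\delta$ provided that
\[
\frac\theta{\eps(\delta)}\le1-t,\quad\text{where}\quad t=\Big(1+\frac3m\Big)(1-b)\kappa V+\frac2N.
\]
Since $1-b=\frac1{1+p}+O(\frac1m)$, inequality \eqref{eq:loss} gives $t\le\frac{2qp}{(1+p)m}+O(qE_m)$.
In particular $t=O(q/m)$ and $t\le\frac12$, so
\[
-\log(1-t)\le t+t^2\le\frac{2qp}{(1+p)m}+O(qE_m).
\]
By \eqref{eq:gain} the required inequality holds if $C_1$ is large enough.
Now (a) and Lemma \ref{lem:rec} give \eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\Delta\ge1$ is good for $m_0<N$, and that $C_0\log N\le q\le m_0/C_0$.
Define $\Delta_{m_0}=\Delta$ and
\begin{equation}\label{eq:seq}
\Delta_m=\Delta_{m-1}\exp\Big(C_1E_m-\frac1{m(1+6\Delta_{m-1})}\Big)\qquad(m_0<m\le N).
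\end{equation}
As $e^{-1/m}\ge1-\frac1m$, the sequence $m\Delta_m$ is nondecreasing, so we always have $m\min(1,\Delta_{m-1})\ge m_0$.
Thus Lemma \ref{lem:step} applies at every step.
We conclude that $H(m,\Delta_m)$ holds and $3\Delta_{m-1}$ is good for $m$ whenever $m_0<m\le N$.
We use this twice.

First let $m_0$ be large, $N=2m_0$ and $q=\sqrt{m_0}$.
Then all $\Delta_m$ are at most $\bar\Delta=\Delta\exp(C_1\sum E_m)=\Delta\exp(O(m_0^{-1/2}))$.
By \eqref{eq:Hr}, Lemma \ref{lem:round} applies with $m=N$ and $\delta_0=\bar\Delta N^{(B+2)/q}$.
It gives a $\tilde\Delta\ge1$ that is good for $2m_0$ and satisfies
\[
1+\tilde\Delta=(1+\delta_0)N^{B/N}\le(1+\Delta)\exp\Big(O\Big(\frac{\log m_0}{\sqrt{m_0}}\Big)\Big).
\]
Start from a fixed large power of two, for which some $\Delta$ is good, and keep doubling.
The product of the factors converges.
So there is an absolute constant $\Delta_*\ge1$ that is good for all large powers of two.

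Now let $d$ be large, $N=d$ and $q=C_0\log d$.
Let $m_0$ be a power of two between $C_0q$ and $2C_0q$, and start \eqref{eq:seq} from $\Delta_*$.
This time
\[
\sum_{m=m_0+1}^dE_m\le\frac{\log d}q+\frac q{m_0}=O(1).
\]
Hence $\Delta_m=O(1)$.
Substituting this into \eqref{eq:seq} gives $\Delta_m=O((m_0/m)^\gamma)$ for some absolute $\gamma>0$, and so $\sum\Delta_{m-1}/m=O(1)$.
Substituting once more, and using $\frac1{1+6\Delta}\ge1-6\Delta$, we get $\Delta_m=O(m_0/m)$.
Therefore $3\Delta_{d-1}=O(\frac{\log d}d)$ is good for $d$.

Each of the finitely many remaining $d\ge2$ also has a good $\Delta$.
So there is an absolute $C$ such that $\frac C2\cdot\frac{\log d}d$ is good for $d$ for every $d\ge2$.
If $k\ge1+C\frac{\log d}d$, we can let $\delta$ tend to $k-1$ from below in Lemma \ref{lem:transfer}.
Together with \eqref{eq:upper}, this proves the theorem.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

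What is the right constant in Corollary \ref{cor}?
We made no attempt to keep $C$ small.
Is $k^*(d)=1+(1+o(1))\frac{\log d}d$, or even $k^*(d)=(d+1)^{1/d}$ for large $d$?
Is $k^*(2)=\sqrt{10}$?

Does equality hold in \eqref{eq:upper} for all large $n$ in the range of Theorem \ref{thm:main}?
Our plans fall short of this for two reasons.
They need an unbounded number of holes to become exact, and they treat placements with a repeated hole separately, at a small cost.

What is the limit value when Theorem \ref{thm:hider} applies?
Our hiding strategy gains very little, and we have no reason to think that it is optimal.

\end{document}
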